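# Short Proofs for Stochastic Processes Sampled from Replay Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

A replay buffer turns a stream of observations into a stream of random batch averages. Di Castro Shashua, Mannor and Di Castro (2022) computed the auto-correlation and covariance of these averages, and studied an actor critic algorithm driven by them. We give short proofs of their correlation theorem and their critic convergence theorem, both at full strength. The first evaluates one expectation in two ways. The second uses a change of variables that yields stability and convergence together, with no differential equation and no stochastic approximation theorem. Their actor theorem is false as printed. We give a counterexample and prove a corrected version under additional hypotheses.

## 1 Introduction

A replay buffer (RB) stores the last $N$ observations of a process, and a learner updates its parameters using $K$ of them chosen at random. Two basic questions are how this changes the correlations in the data, and whether learning still converges.

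Di Castro Shashua, Mannor and Di Castro (2022), henceforth DMD, address both. Their main result on the buffer is a formula for the second moments of the batch averages. Its explicit form is obtained by enumerating multisets of pairs of batches. Their convergence analysis treats the buffer and batch as a Markov chain, passes to limiting ordinary differential equations (ODEs), and invokes two theorems of Borkar and Meyn (2000).

All of these steps can be avoided. Our contributions are:

1. **Correlation.** We prove DMD's Theorem 1 and its explicit corollary without counting batches. The proof also gives the correction needed at lag zero.
2. **Critic.** We prove DMD's Theorem 2 under its original assumptions, so the step sizes need not be monotone. The only probabilistic results we cite are that $L^2$-bounded martingales converge almost surely, and that the law of a finite irreducible aperiodic chain converges to its stationary law. This is the principal simplification.
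3. **Actor.** We show that DMD's Theorem 3 does not hold as stated, and prove a corrected statement with the same tools.

Section 2 fixes notation, Section 3 treats correlations, and Section 4 treats reinforcement learning (RL). Section 5 discusses earlier work and Section 6 concludes. Our theorems carry the same numbers as in DMD. Appendices A and B contain the complete proofs of Theorems 1 and 2. Appendix C is needed only for the actor.

## 2 Setup for the Replay Buffer

### 2.1 Buffer and Sampling

Let $X=(X_t)_{t\ge0}$ be a stochastic process. At time $t\ge N-1$ the buffer holds $X_{t-N+1},\dots,X_t$. A *batch* is a random set $J_t\subset\{t-N+1,\dots,t\}$ of $K$ time indices. Sampling is *uniform* if each $J_t$ is drawn uniformly among these sets, independently of everything generated before it.

### 2.2 Derived Processes

For a function $f$ with scalar, vector or matrix values, put

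$$Z_t=f(X_t),\qquad Y_t=Y_t[f]=\frac1K\sum_{j\in J_t}f(X_j).$$

We write $|\cdot|$ for the Euclidean or operator norm, and $\|f\|=\sup|f|$.

## 3 Second Moments of the Sampled Process

In this section $Z$ is a stationary, square-integrable vector process. Its auto-correlation is $R_Z(\tau)=\mathbb E[Z_tZ_{t+\tau}^\top]$, and its covariance $C_Z$ is the auto-correlation of $Z-\mathbb EZ_0$. The functions $R_Y$ and $C_Y$ are defined likewise. We take the batches to be independent of $X$, which is implicit in DMD's proof. They may be non-uniform and may depend on one another.

Given the batches, choose $i\in J_t$ and $j\in J_{t+\tau}$ uniformly, independently of each other and of $X$. The variable $\tau'=j-i$ has the time difference distribution of DMD's Definition 1.

**Theorem 1 (Auto-correlation and covariance).**

$$R_Y(\tau)=\mathbb E[R_Z(\tau')],\qquad C_Y(\tau)=\mathbb E[C_Z(\tau')].$$

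If the sampling rule varies with time, the identities hold for each $t$ separately.

**Corollary 1 (Uniform batches).** *If the two batches are independent and uniform, then $\mathbb P(\tau'=\tau+d)=(N-|d|)/N^2$ for $|d|<N$. Hence*

$$R_Y(\tau)=\frac1{N^2}\sum_{|d|<N}(N-|d|)\,R_Z(\tau+d),$$

*and the same holds with $C$ in place of $R$.*

Under uniform sampling this covers every $\tau\ne0$. At $\tau=0$ it describes two separate draws from one buffer. For a single batch paired with itself and $N\ge2$, the formula is instead

$$R_Y(0)=\frac{R_Z(0)}K+\frac{K-1}{KN(N-1)}\sum_{0<|d|<N}(N-|d|)\,R_Z(d),\tag{1}$$

and likewise for $C_Y(0)$. So the variance of a batch average does depend on $K$. The proofs are in Appendix A.

## 4 Replay Buffers in Actor Critic Learning

### 4.1 Setup for the Decision Process

Consider a Markov decision process with finite state and action sets, transition law $P(s'|s,a)$ and reward $r(s,a)$. A policy $\pi_\theta$, $\theta\in\Theta$, induces a transition matrix $P_\theta$ with stationary law $\mu_\theta$. The feature vectors $\phi(s)\in\mathbb R^d$ form the rows of a matrix $\Phi$. The buffer receives the transitions $X_t=O_t=(S_t,A_t,S_{t+1})$.

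For a function $f$ of a transition $o=(s,a,s')$, denote its stationary mean by

$$\langle f\rangle_\theta=\sum_{s,a,s'}\mu_\theta(s)\pi_\theta(a|s)P(s'|s,a)f(s,a,s').$$

We regard $r=r(s,a)$, $\phi=\phi(s)$, $\phi'=\phi(s')$ and $\psi_\theta=\nabla_\theta\log\pi_\theta(a|s)$ as functions of $o$. Put $H=\phi(\phi'-\phi)^\top$. The average reward is $\eta_\theta=\langle r\rangle_\theta$.

### 4.2 The Algorithm

At time $t$ the agent draws $A_t\sim\pi_{\theta_t}(\cdot|S_t)$, stores $O_t$, and samples a uniform batch. With the temporal difference (TD) error $\delta_t=r-\eta_t+(\phi'-\phi)^\top w_t$, it updates

$$
\begin{aligned}
\eta_{t+1}&=\eta_t+\alpha^\eta_t\,(Y_t[r]-\eta_t),\\
w_{t+1}&=w_t+\alpha^w_t\,Y_t[\delta_t\phi],\\
\theta_{t+1}&=\Gamma\big(\theta_t-\alpha^\theta_t\,Y_t[\delta_t\psi_{\theta_t}]\big),
\end{aligned}
$$

where $\Gamma$ projects onto $\Theta$. This is DMD's Algorithm 1. We keep its sign, under which the actor descends $\eta_\theta$. Replacing $r$ by $-r$ gives ascent. The steps taken before the buffer fills affect only the initial values.

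DMD's assumptions are as follows. Their regularity conditions on $\phi$ are automatic on a finite set.

- **A1.** $\Theta$ is compact and $|r|\le1$.
- **A2.** Every $P_\theta$ is irreducible and aperiodic.
- **A3.** $\pi_\theta(a|s)$ is $C^1$ in $\theta$.
- **A4.** $\Phi$ has independent columns, and their span does not contain the all-ones vector.
- **A5.** Each step-size sequence is deterministic and nonnegative, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Also $\alpha^\theta_t=o(\alpha^w_t)$.

### 4.3 Delayed Expectations of the Updates

Let $\mathcal F_t$ be the history just before $A_t$ is drawn, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Given $\mathcal F_t$, almost the whole buffer is known, so $\mathbb E_tY_t[f]$ need not be close to $\langle f\rangle_\theta$. We therefore condition on an earlier time.

Each stored transition enters the batch with probability $K/N$. Hence, for $t\ge k\ge N$,

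$$\mathbb E_{t-k}Y_t[f]=\frac1N\sum_{j=t-N+1}^t\mathbb E_{t-k}f(O_j).\tag{2}$$

Under a fixed policy $\pi_\theta$, the Markov property then gives

$$\big|\mathbb E_{t-k}Y_t[f]-\langle f\rangle_\theta\big|\le\rho_k\|f\|,\qquad \rho_k=\sup_{n>k-N}\max_s\|P_\theta^n(\cdot|s)-\mu_\theta\|_1,\tag{3}$$

and $\rho_k\to0$ by A2. The critic proof uses nothing else about the buffer.

For step sizes $\alpha_t$ as in A5, write

$$u_t\sim\bar u_t\quad\text{if}\quad\sum_t\alpha_t(u_t-\bar u_t)\ \text{converges}.$$

**Lemma 1 (Delayed conditioning).** *If $u_t$ is $\mathcal F_{t+1}$-measurable and bounded by a constant, then for every fixed $k\ge0$, almost surely $u_t\sim\mathbb E_{t-k}u_t$.*

The next lemma is deterministic. It does not assume that $x_t$ is bounded.

**Lemma 2 (Linear recursions).** *Let $x_{t+1}=x_t+\alpha_t(H_tx_t+g_t)$. Suppose that $H_t\sim\bar H_t$ and $g_t\sim\bar g_t$, and that these four sequences are bounded. If $c>0$ and $x^\top\bar H_tx\le-c|x|^2$ for all $x$ and all large $t$, then*

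$$\limsup_t|x_t|\le c^{-1}\limsup_t|\bar g_t|.$$

Both lemmas are proved in Appendix B.

### 4.4 Asymptotic Convergence

**Theorem 2 (Convergence of the critic).** *Assume A1–A5 and fix the policy $\pi_\theta$. The equation*

$$\langle H\rangle_\theta\,w+\langle(r-\eta_\theta)\phi\rangle_\theta=0\tag{4}$$

*has a unique solution $w_\theta$, and almost surely $\eta_t\to\eta_\theta$ and $w_t\to w_\theta$.*

In DMD's notation, (4) reads $\Phi^\top C_\theta\Phi w+\Phi^\top b_\theta=0$. The proof is in Appendix B.3.

For the actor, define the limiting TD error and DMD's bias term $\xi_\theta$ by

$$\delta_\theta=r-\eta_\theta+(\phi'-\phi)^\top w_\theta,\qquad \xi_\theta=\sum_s\mu_\theta(s)\,\nabla_\theta\big(\phi(s)^\top w_\theta-\bar V_\theta(s)\big),$$

where $\bar V_\theta(s)=\sum_{a,s'}\pi_\theta(a|s)P(s'|s,a)\big(r(s,a)-\eta_\theta+\phi(s')^\top w_\theta\big)$.

Let $\mathcal Z$ be the set of *asymptotically stable* equilibria of the projected flow of $-\nabla\eta_\theta$. DMD's Theorem 3 asserts that under A1–A5, for every $\epsilon>0$, the iterates $\theta_t$ almost surely approach the $\epsilon$-neighborhood of $\mathcal Z$ if $\sup_t|\xi_{\theta_t}|$ is small enough.

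**Counterexample.** Take states and actions in $\{0,1\}$, with

$$P(s'|s,a)=\tfrac12,\quad r(s,a)=a,\quad\phi(s)=s,\quad\Theta=[-1,1],\quad\pi_\theta(1|s)=\tfrac12-\tfrac14\theta^2.$$

A1–A4 hold. Here $\eta_\theta=\frac12-\frac14\theta^2$, so $\mathcal Z=\{-1,1\}$. Also $w_\theta=0$ and $\bar V_\theta=0$, so $\xi_\theta\equiv0$. But $\psi_0=0$, so $\theta_0=0$ gives $\theta_t=0$ for all $t$. The assertion fails for every $\epsilon<1$.

We therefore replace $\mathcal Z$ by the set of all equilibria,

$$\mathcal E=\{\theta\in\Theta:\ (z-\theta)^\top\nabla\eta_\theta\ge0\text{ for all }z\in\Theta\},$$

and add three hypotheses. We do not claim that they are minimal.

- **B1.** $\Theta$ is convex and $\Gamma$ is the Euclidean projection. Each $\pi_\theta(a|s)$ is positive and $C^2$ on a neighborhood of $\Theta$.
- **B2.** $\alpha^w_t$ is nonincreasing, and $\alpha^\theta_t=o(\alpha^\eta_t)$.
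- **B3.** The set $\{\eta_\theta:\theta\in\mathcal E\}$ has empty interior.

B3 holds, for example, for $C^\infty$ policies on a polytope, by Sard's theorem applied to each face.

**Theorem 3 (Convergence of the actor, corrected).** *Assume A1–A5 and B1–B3. For every $\epsilon>0$ there is $\beta>0$ such that, almost surely on the event $\sup_t|\xi_{\theta_t}|<\beta$, we have $\operatorname{dist}(\theta_t,\mathcal E)<\epsilon$ for all large $t$. The number $\beta$ depends only on $\epsilon$, the function $\theta\mapsto\eta_\theta$ on $\Theta$, and a bound $B>\max_\theta\|\delta_\theta\psi_\theta\|$.*

The proof is in Appendix C.

## 5 Related Work

**Replay buffer analysis:** DMD is the closest work, and Theorems 1 and 2 and Corollary 1 are theirs. Their proof of Theorem 1 already writes a batch average as an expectation over a random index. Our saving there is modest: the same indices also give the law of $\tau'$, which removes the enumeration. Their convergence proofs follow Bhatnagar et al. (2009) and the single-sample analysis of Di Castro Shashua et al. (2021). Lim and Lee (2024) give finite-time bounds for tabular discounted TD with replay and a constant step size, which is a different statement from Theorem 2.

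**Stochastic approximation:** Another route to the critic theorem is to apply a general result for Markov noise to the chain of buffers. Benveniste et al. (1990) obtain such results from Poisson's equation. Liu et al. (2025) extend the Borkar–Meyn theorem using rescaled iterates and the Arzelà–Ascoli theorem. These general results have long proofs and impose step-size regularity that A5 does not provide.

Separating a pathwise argument from a statement about noise sums is classical (Kushner and Clark, 1978). For linear recursions, see Tadić (2004) and Kouritzin and Sadeghi (2015). The substitution in Lemma 2 is a form of the perturbed state method (Kushner and Yin, 2003) and of the $I+Q$ transformation in asymptotic integration (Harris and Lutz, 1974; Benzaid and Lutz, 1987). Conditioning on the distant past is familiar from mixingales (McLeish, 1975) and TD analysis (Bhandari et al., 2018). We claim neither device as new. Our contribution is to combine them so that a fixed delay suffices and no separate stability proof is needed for Theorem 2.

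**Actor critic and gradient methods:** Negative definiteness of $\langle H\rangle_\theta$ goes back to Tsitsiklis and Van Roy (1999). The bias identity (8) is from Bhatnagar et al. (2009), and is also DMD's Lemma 6. We reprove both. Freezing the policy over a short window appears in Wu et al. (2020). The use of the Moreau envelope follows Davis and Drusvyatskiy (2019), and Alacaoglu and Lyu (2023) for dependent data. Arguments based on critical values, as in B3, are standard (Benaïm, 1999; Tadić and Doucet, 2017).

## 6 Conclusions

The correlation formulas follow from choosing one random index in each batch. Convergence of the critic follows from the estimate (3), one martingale argument and one substitution. The critic proof therefore applies unchanged to any sampling rule that satisfies (3) with some $\rho_k\to0$. Prioritized sampling depends on the stored data, generally violates (3), and is not covered.

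## A Proofs for Section 3

### A.1 Proof of Theorem 1

Given $X$ and the batches, the conditional mean of $Z_iZ_j^\top$ is $Y_tY_{t+\tau}^\top$. Given $(i,j)$, it is $R_Z(j-i)$. Taking expectations yields the first identity. Subtracting $\mathbb EZ_0$ from $Z$ centers both $Z$ and $Y$, which yields the second. ∎

### A.2 Proof of Corollary 1 and Equation (1)

By symmetry, $i$ and $j$ are uniform on their windows of length $N$, and they are independent. Exactly $N-|d|$ of the $N^2$ pairs satisfy $j-i=\tau+d$. Now apply Theorem 1.

If both indices come from the same uniform batch, then $i=j$ with probability $1/K$. Otherwise $(i,j)$ is uniform on the $N(N-1)$ ordered pairs of distinct indices. This gives (1). ∎

## B Proof of Theorem 2: Critic Convergence

### B.1 Proof of Lemma 1

Split $\sum_t\alpha_t(u_t-\mathbb E_{t-k}u_t)$ according to the residue of $t$ modulo $k+1$. Within one class, all terms before the one with index $t$ are $\mathcal F_{t-k}$-measurable. So the partial sums of each class form a martingale. It is bounded in $L^2$ because $\sum\alpha_t^2<\infty$, and hence converges almost surely. ∎

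### B.2 Proof of Lemma 2

The tails $Q_t=\sum_{n\ge t}\alpha_n(H_n-\bar H_n)$ and $q_t=\sum_{n\ge t}\alpha_n(g_n-\bar g_n)$ tend to zero. Substitute

$$y_t=(I+Q_t)x_t+q_t.$$

Then

$$
\begin{aligned}
y_{t+1}-y_t&=(I+Q_{t+1})(x_{t+1}-x_t)+(Q_{t+1}-Q_t)x_t+(q_{t+1}-q_t)\\
&=\alpha_t\big[\bar H_tx_t+\bar g_t+Q_{t+1}(H_tx_t+g_t)\big].
\end{aligned}
$$

For large $t$ we have $|x_t|\le2|y_t|+1$. So both $x_t-y_t$ and $Q_{t+1}(H_tx_t+g_t)$ are $o(1)(1+|y_t|)$, and

$$y_{t+1}=(I+\alpha_t\bar H_t)y_t+\alpha_t\bar g_t+o(\alpha_t)(1+|y_t|).$$

Expanding $|x+\alpha_t\bar H_tx|^2$ shows that $|I+\alpha_t\bar H_t|\le1-c\alpha_t+O(\alpha_t^2)$. Fix $0<c'<c$ and $b>\limsup|\bar g_t|$. For large $t$ we obtain $|y_{t+1}|\le(1-c'\alpha_t)|y_t|+b\alpha_t$, that is,

$$|y_{t+1}|-b/c'\le(1-c'\alpha_t)\big(|y_t|-b/c'\big).$$

The factors $1-c'\alpha_t$ are eventually positive, and their product tends to zero because $\sum\alpha_t=\infty$. Thus $\limsup|y_t|\le b/c'$, and consequently $x_t-y_t\to0$. Let $c'\uparrow c$ and $b\downarrow\limsup|\bar g_t|$. ∎

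### B.3 Proof of Theorem 2

**Fixed point.** Let $v=\Phi x$. In stationarity $s$ and $s'$ have the same law, so

$$x^\top\langle H\rangle_\theta\,x=\big\langle v(s)(v(s')-v(s))\big\rangle_\theta=-\tfrac12\big\langle(v(s')-v(s))^2\big\rangle_\theta.$$

By irreducibility this vanishes only if $v$ is constant, and then $x=0$ by A4. So for some $c>0$,

$$x^\top\langle H\rangle_\theta\,x\le-2c|x|^2\quad\text{for all }x.\tag{5}$$

Hence (4) has a unique solution $w_\theta$. Note that (4) says $\langle\delta_\theta\phi\rangle_\theta=0$.

**Average reward.** With steps $\alpha^\eta_t$, the error $x_t=\eta_t-\eta_\theta$ obeys the recursion of Lemma 2 with $H_t=\bar H_t=-1$ and $g_t=Y_t[r]-\eta_\theta$. By Lemma 1 we may take $\bar g_t=\mathbb E_{t-k}g_t$. Lemma 2 and (3) give $\limsup|x_t|\le\rho_k$ almost surely, for every $k\ge N$. Hence $\eta_t\to\eta_\theta$.

**Critic.** With steps $\alpha^w_t$, the error $x_t=w_t-w_\theta$ obeys the recursion with

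$$H_t=Y_t[H],\qquad g_t=Y_t[\delta_\theta\phi]+e_t,\qquad e_t=(\eta_\theta-\eta_t)Y_t[\phi]\to0.$$

By Lemma 1 we may take $\bar H_t=\mathbb E_{t-k}Y_t[H]$ and $\bar g_t=\mathbb E_{t-k}Y_t[\delta_\theta\phi]+e_t$. If $\rho_k\|H\|\le c$, then (3) and (5) give $x^\top\bar H_tx\le-c|x|^2$. Lemma 2 and (3) yield

$$\limsup_t|w_t-w_\theta|\le\rho_k\|\delta_\theta\phi\|/c\quad\text{almost surely}.$$

Let $k\to\infty$. ∎

## C Proof of Theorem 3: Actor Convergence

Write $s\to s'$ if $P(s'|s,a)>0$ for some $a$. By B1 and compactness, there is $p>0$ such that $P_\theta(s'|s)\ge p$ on all these edges, for all $\theta$. By A2, for all large $k$ any two states are joined by a path of length $k$. Doeblin's contraction then gives $\rho_k\to0$ uniformly in $\theta$. From now on $\rho_k$ denotes the supremum over $\theta$.

The quantities $\mu_\theta$, $\eta_\theta$ and $w_\theta$ solve nonsingular linear systems with $C^2$ coefficients, so they are $C^2$ in $\theta$. By compactness, one constant $c$ works in (5) for all $\theta$. Statements about sample paths below hold almost surely.

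### C.1 The Critic Is Bounded

Eventually $\eta_{t+1}$ is a convex combination of $\eta_t$ and $Y_t[r]$. So $\eta_t$ is bounded, and so is $g_t=Y_t[(r-\eta_t)\phi]$. We apply Lemma 2 to $w_{t+1}=w_t+\alpha^w_t(Y_t[H]w_t+g_t)$, with $\bar g_t=g_t$.

For $v=\Phi x$,

$$x^\top H(O_j)x=-\tfrac12\big(v(S_{j+1})-v(S_j)\big)^2+\tfrac12\big(v(S_{j+1})^2-v(S_j)^2\big).$$

Averaged over the buffer, the last term telescopes to $x^\top T_tx$, where

$$T_t=\frac1{2N}\big(\phi(S_{t+1})\phi(S_{t+1})^\top-\phi(S_{t-N+1})\phi(S_{t-N+1})^\top\big).$$

The partial sums of $T_t$ are bounded, so $T_t\sim0$ by B2 and Dirichlet's test. With Lemma 1, this gives $Y_t[H]\sim\bar H_t:=\mathbb E_{t-k}(Y_t[H]-T_t)$.

Fix a large $k$. However the policy changes, $(S_t,S_{t+1})$ equals any given edge with probability at least $p^{k+1}$, conditionally on $\mathcal F_{t-k}$. Using (2) and keeping only the square with $j=t$,

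$$x^\top\bar H_tx\le-\frac{p^{k+1}}{2N}\sum_{s\to s'}\big(v(s')-v(s)\big)^2.$$

The right side is negative definite in $x$, as in (5). Lemma 2 shows that $w_t$ is bounded. In particular,

$$|\theta_{t+1}-\theta_t|=O(\alpha^\theta_t).\tag{6}$$

### C.2 The Critic Tracks the Policy

Let $f_\theta(o)$ be continuous in $\theta$, and put $\|f\|=\max_\theta\|f_\theta\|$. We claim that for $k\ge N$,

$$\limsup_t\big|\mathbb E_{t-k}Y_t[f_{\theta_t}]-\langle f_{\theta_t}\rangle_{\theta_t}\big|\le\rho_k\|f\|.\tag{7}$$

One update multiplies $1+|\eta_t|+|w_t|$ by at most a constant. Hence, for $t-k\le n\le t$ and a deterministic constant $C_k$,

$$|\theta_n-\theta_{t-k}|\le\Delta_t:=C_k\big(1+|\eta_{t-k}|+|w_{t-k}|\big)\sum_{m=t-k}^{t-1}\alpha^\theta_m.$$

The bound $\Delta_t$ is $\mathcal F_{t-k}$-measurable, and it tends to zero by C.1.

Given $\mathcal F_{t-k}$, the probability of a path $(O_{t-k},\dots,O_t)$ is a product of $k+1$ conditional probabilities. Each is within $O(\Delta_t)$ of its value under the frozen policy $\pi_{\theta_{t-k}}$. There are finitely many paths, and $f_\theta$ and $\langle f_\theta\rangle_\theta$ are uniformly continuous in $\theta$. So freezing the parameter at $\theta_{t-k}$ changes both terms in (7) by $o(1)$, and (3) proves the claim.

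Now apply Lemma 2 as in B.3, first to $x_t=\eta_t-\eta_{\theta_t}$ and then to $x_t=w_t-w_{\theta_t}$, using (7) in place of (3). By (6), the targets move by $O(\alpha_t^\theta)$ per step. This is both $o(\alpha^\eta_t)$ and $o(\alpha^w_t)$, so it only adds the same $o(1)$ term to $g_t$ and $\bar g_t$. Hence both errors tend to zero.

From now on write $\alpha_t=\alpha^\theta_t$. We have shown that

$$\theta_{t+1}=\Gamma(\theta_t-\alpha_tu_t),\qquad u_t=Y_t[\delta_{\theta_t}\psi_{\theta_t}]+o(1).$$

In particular $|u_t|\le B$ for large $t$.

### C.3 A Descent Inequality

Differentiating $\bar V_\theta(s)$ and averaging over $\mu_\theta$ gives

$$\sum_s\mu_\theta(s)\nabla\bar V_\theta(s)=\big\langle(r-\eta_\theta+\phi'^\top w_\theta)\psi_\theta\big\rangle_\theta-\nabla\eta_\theta+\big\langle\nabla(\phi'^\top w_\theta)\big\rangle_\theta.$$

Since $\psi_\theta$ has mean zero given $s$, and $s'$ has law $\mu_\theta$, this says

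$$\langle\delta_\theta\psi_\theta\rangle_\theta=\nabla\eta_\theta-\xi_\theta.\tag{8}$$

Let $L>0$ be a Lipschitz constant of $\nabla\eta$ on $\Theta$, and define the Moreau envelope

$$M(\theta)=\min_{z\in\Theta}\big\{\eta_z+L|\theta-z|^2\big\}.$$

The objective is strongly convex, so its minimizer $z(\theta)$ is unique and continuous. Put $G(\theta)=\theta-z(\theta)$. The first-order optimality condition shows that $G$ vanishes exactly on $\mathcal E$, where $M(\theta)=\eta_\theta$. It also gives $G^\top\nabla\eta_{z(\theta)}\ge2L|G|^2$, and hence $G^\top\nabla\eta_\theta\ge L|G|^2$.

Set $f_\theta=\delta_\theta\,G(\theta)^\top\psi_\theta$ and $D=\operatorname{diam}\Theta$. By (8),

$$\langle f_\theta\rangle_\theta\ge L|G(\theta)|^2-D|\xi_\theta|.$$

Use $z(\theta_t)$ as a candidate in $M(\theta_{t+1})$. Since $\Gamma$ is nonexpansive,

$$M(\theta_{t+1})\le\eta_{z(\theta_t)}+L|G(\theta_t)-\alpha_tu_t|^2=M(\theta_t)-2L\alpha_tY_t[f_{\theta_t}]+o(\alpha_t).$$

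Given $\beta>0$, choose $k$ with $\rho_k\|f\|<\beta$ and set

$$U_t=M(\theta_t)-2L\sum_{n\ge t}\alpha_n\big(Y_n[f_{\theta_n}]-\mathbb E_{n-k}Y_n[f_{\theta_n}]\big).$$

By Lemma 1 the series converges, so $U_t-M(\theta_t)\to0$. On the event $\sup_t|\xi_{\theta_t}|<\beta$, the last three displays and (7) give, for large $t$,

$$U_{t+1}\le U_t-2L\alpha_t\big(L|G(\theta_t)|^2-(D+1)\beta\big).\tag{9}$$

### C.4 Completion of the Proof

Choose $\kappa>0$ such that $L|G|^2\ge2\kappa$ wherever $\operatorname{dist}(\cdot,\mathcal E)\ge\epsilon/2$, and put $\gamma=L\kappa\epsilon/B$. By B3 there is a finite set $\Lambda$, disjoint from $M(\mathcal E)$, that meets every open interval of length $\gamma$ in $[\min M,\max M]$. The function $G$ has no zero on the compact set $M^{-1}(\Lambda)$. So we can choose $\beta>0$ with

$$(D+1)\beta\le\kappa,\qquad (D+1)\beta<L|G|^2\ \text{ on }M^{-1}(\Lambda).$$

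Suppose that $\operatorname{dist}(\theta_t,\mathcal E)\ge\epsilon$ for infinitely many $t$. For such a large $t$, let $t'$ be the first time with $\sum_{n=t}^{t'-1}\alpha_n\ge\epsilon/(2B)$. For $t\le n<t'$, the point $\theta_n$ is within $\epsilon/2$ of $\theta_t$. Summing (9) gives $U_{t'}\le U_t-\gamma$.

Therefore $\limsup U_t-\liminf U_t\ge\gamma$, and some $\ell\in\Lambda$ lies strictly between these limits. It follows that $U_t\le\ell<U_{t+1}$ for infinitely many $t$. Since $U_{t+1}-U_t\to0$, we have $M(\theta_t)\to\ell$ along these times, so $\theta_t$ approaches $M^{-1}(\Lambda)$ along them. By (9) and the choice of $\beta$, all sufficiently late such times satisfy $U_{t+1}\le U_t$, a contradiction. ∎
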